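\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{The Worst-Case Price of Depth in Nearly Lossless Layered Gaussian Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear deterministic relay network, linearly independent paths carry their full rate over any number of hops. We show that Gaussian networks lack this property, even when all gains are fixed and known everywhere and the relays may use arbitrary codes. We consider real full-duplex layered networks with $L$ hops and $M$ antennas per layer. As the singular values of the hop matrices tend to one, the largest possible gap between the cut-set bound and the unicast capacity tends to exactly $\frac12\log(L/2)$ per path for every even $L$. For odd $L\ge3$ the limit lies between this value and $\frac12\log((L+1)/2)$. The worst case is approached at high SNR by parallel lines with weak crosstalk, whose capacity we find up to a vanishing error for even $L$. Forwarding with a single layer of decoding is asymptotically optimal for them. For exactly orthogonal hops of unrestricted width and any SNR $P$, we prove that the worst-case capacity per path is $\frac12\log(1+\Theta(P/L))$, with absolute constants. A loss logarithmic in depth was known as a guarantee for particular relaying schemes, notably from the work of Kolte, \"Ozg\"ur and El Gamal. Our converses show that on some networks every scheme suffers it.
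\end{abstract}

\section{Introduction}

A relay that cannot decode passes on noise along with the signal. Whether this noise must build up from hop to hop is a basic question about wireless information flow. The deterministic model of Avestimehr, Diggavi and Tse \cite{adt} sets the question aside. It keeps broadcast and interference but removes the noise, and its capacity then serves as an estimate for the Gaussian network.

For example, a real Gaussian link with signal to noise ratio (SNR) $4^b$ becomes a link that delivers the $b$ leading bits of its input. Bits that reach a receiver at the same level are added modulo two. In a layered network of such links, the unicast capacity equals the largest number of linearly independent paths. Amaudruz and Fragouli \cite{af} and Yazdi and Savari \cite{ys} computed it in polynomial time, and Shi and Ramamoorthy \cite{sr} gave a faster path augmentation algorithm. Along these paths the relays only forward bits, and each path delivers one bit however long it is. We ask what linearly independent paths deliver when the noise is put back.

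Consider $L$ hops with $M$ antennas in each layer. To isolate the effect of depth, we assume that every hop matrix is orthogonal or nearly so. There are then $M$ linearly independent paths, none of the hops is a bottleneck, and at SNR $P$ the cut-set bound is about $\frac12\log(1+P)$ per path for every fixed $L$. Plain forwarding loses about $\frac12\log L$ per path at high SNR. One may hope to avoid this loss by coding, since the source knows the message and all the gains, and the relays can decode functions of the message.

Earlier work bounds the loss from above. The general schemes of \cite{adt,nnc} come within $O(ML)$ of the cut-set bound. Niesen, Nazer and Whiting \cite{nnw} obtained a gap independent of $L$ for fast fading networks, by coding across channel realizations. Kolte, \"Ozg\"ur and El Gamal \cite{koe} used coarse quantization to obtain the gap $M\log L+M$ under Rayleigh fading, and $O(M^2\log L)$ for fixed complex gains of unit modulus. In the converse direction, Courtade and \"Ozg\"ur \cite{co} and Wu and \"Ozg\"ur \cite{wo} showed that the gap can be linear in the number of nodes, by adding up a constant loss over copies of a small relay channel. Wydaeghe \cite{wyd} showed that no computable estimate has a better order, even at bounded depth. These lower bounds measure the total size of the network. To our knowledge, no converse has shown that a cascade of nearly orthogonal hops can lose an amount per path that grows with its depth.

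We prove such a converse with the exact constant. In the limit of orthogonal hops, the worst-case gap per path is
\[
\tfrac12\log\tfrac{L}{2}\qquad\text{for every even }L
\]
(Theorem \ref{thm:gap}). The factor two has an operational meaning. The source can always precode so that one layer of relays decodes, which halves the distance over which noise accumulates. In the worst case no code does better.

The networks that show this are parallel lines with crosstalk gains that can be taken to be small powers of two, operated at an SNR exponential in $M$. For even $L$, Theorem \ref{thm:cross} gives their capacity up to an error that vanishes with the crosstalk. With $M=2L$ the gap approaches at least $\frac M4\log\frac M4$, so no gap linear in the width can hold for all fixed gains and all depths. Anand and Kumar \cite{ak} showed that the deterministic model can misjudge even a single multi-antenna hop. In our networks it is asymptotically correct for every hop and for the cut-set bound, and its error is due to depth alone.

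Our second family, the butterfly networks with $d\times d$ Hadamard mixers, has exactly orthogonal hops and width $d^L$. At every SNR its capacity per path is $\frac12\log(1+\Theta(P/\min\{L,d\}))$ (Theorem \ref{thm:fly}). So at a fixed SNR the capacity can be an $O(1/L)$ fraction of the cut-set bound.

The first converse uses Courtade's strong entropy power inequality \cite{courtade}. The second uses Borell's reverse hypercontractivity \cite{borell}, which Liu and \"Ozg\"ur \cite{lo} applied to the channel with one relay. Our contribution is to make these inequalities add up over many hops when the source can correlate all the signals. The achievable schemes combine known parts: multihop amplify-and-forward \cite{mgm}, zero forcing, and compute-and-forward \cite{ng}. Interference known only at an end of a two-hop line was studied in \cite{sd}. One transmitter that disturbs many receivers at different signal levels appears in \cite{bpt}.

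Section \ref{sec:not} fixes the model. Section \ref{sec:net} describes the two families and the transmission scheme. Section \ref{sec:ana} states and proves the three theorems, and Section \ref{sec:con} concludes.

\section{Notations and Definitions}\label{sec:not}

Logarithms are natural unless a base is shown. We write $h$ for differential entropy and $[d]=\{1,\dots,d\}$.

A layered Gaussian network of depth $L$ and width $M$ is given by real $M\times M$ matrices $H_1,\dots,H_L$ and a power $P>0$. At each time,
\[
Y^l=H_lX^l+Z^l,\qquad 1\le l\le L,
\]
where all noise entries are independent $\N(0,1)$ variables. The source $S$ has $M$ antennas and chooses $X^1$ as a function of a uniform message $W$. The destination $D$ observes all of $Y^L$. For $l<L$, the $i$th relay in layer $l$ observes only $Y_i^l$ and transmits $X_i^{l+1}$. Relays are full duplex and strictly causal, and every node knows all the matrices.

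For a code of length $n$ we regard $X_i^l$ and $Y_i^l$ as vectors in $\R^n$ and require $\E\|X_i^l\|^2\le nP$. The capacity $C$ is the supremum of the rates attainable with vanishing error probability. By Fano's inequality, any bound on $\frac1nI(W;Y^L)$ valid for all codes is a bound on $C$. Our converses allow $X_i^{l+1}$ to be any measurable function of the whole vector $Y_i^l$. Our schemes also work block by block, which costs no rate when many blocks are pipelined.

A cut is a set $\Omega$ of nodes that contains $S$ but not $D$. The cut-set bound is
\[
\overline C=\sup\min_\Omega I(X_\Omega;Y_{\Omega^c}\mid X_{\Omega^c}),
\]
where the supremum is over single-letter input laws with power at most $P$ at each antenna.

\begin{definition}
For $\kappa\ge1$, a network is \emph{$\kappa$-lossless} if all singular values of all $H_l$ lie in $[1/\kappa,\kappa]$. It is \emph{lossless} if $\kappa=1$. The \emph{price of depth} is
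\[
\Gamma(L)=\lim_{\kappa\downarrow1}\ \sup\ \frac{\overline C-C}{M},
\]
where the supremum is over all $\kappa$-lossless networks of depth $L$, of any width and power.
\end{definition}

As in \cite{af,sr}, we call $k$ paths from $S$ to $D$ linearly independent if, in every hop, their $k$ transmitting and $k$ receiving antennas give a submatrix of rank $k$. A $\kappa$-lossless network has $M$ such paths, obtained by taking a nonzero term in the expansion of each $\det H_l$. We therefore call $C/M$ the capacity per path.

\section{Our Networks and Transmission Scheme}\label{sec:net}

\subsection{Outline}

In the first family, most lines are \emph{victims}, which receive interference from a different \emph{aggressor} line at each hop. If this interference is smooth at the scale of the noise, then a victim has two limited resources. Its signal can anticipate later interference, and it can leave room for noise to be carried to $D$. We show that every hop uses up part of one of them, and that each lasts for about $Pe^{-2r}$ hops at rate $r$. This gives $L\lesssim 2Pe^{-2r}$. The aggressors can help by making their signals less smooth, but they lose rate by doing so. Since different victims see an aggressor at different signal levels, the aggressor pays separately for each one.

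In the second family, the receivers of any one transmitter never meet again before $D$. We separate $S$ from $D$ by $M$ transmitters spread over many layers, so that a typical receiver hears only a small part of them. Very noisy copies of these $M$ signals then explain the output at $D$, up to a term that measures how much noise is carried there.

\subsection{Preliminaries}

We use three published results.

\begin{lemma}[Courtade {\cite[Theorem 2]{courtade}}]\label{lem:epi}
Let $T\in\R^n$, let $Z\sim\N(0,\nu I_n)$ be independent of $(T,Q)$, and let $Y=T+Z$. If $T\to Y\to V$ is a Markov chain given $Q$, then
\[
e^{\frac2n(h(Y|Q)-I(T;V|Q))}\ \ge\ e^{\frac2n(h(T|Q)-I(Y;V|Q))}+2\pi e\nu .
\]
\end{lemma}

\begin{lemma}[Borell \cite{borell}]\label{lem:borell}
Let $0<\tau<1$, and let $N\sim\N(0,\tau I)$ and $Z'\sim\N(0,(1-\tau)I)$ be independent. For every bounded positive measurable function $\psi$,
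\[
\E_N\log\E_{Z'}\psi(N+Z')\ \ge\ \frac1{1-\tau}\log\E\big[\psi(N+Z')^{1-\tau}\big].
\]
\end{lemma}

This is Gaussian reverse hypercontractivity with exponents $0$ and $1-\tau$ and correlation $\sqrt\tau$.

\begin{lemma}[Nazer and Gastpar \cite{ng}]\label{lem:cf}
Suppose that in one hop each receiver hears $d$ transmitters of power $P$, with gains $a_j/\sqrt d$, where the signs $a_j=\pm1$ may depend on the receiver. At every positive rate below $\frac12\log\frac{1+P}{d}$ there are codes with which each receiver recovers its sum $\sum_ja_jw_j$ with vanishing error probability. The messages $w_j$ are vectors over a prime field whose size grows with the block length.
\end{lemma}

The cut-set bound does not depend on depth, up to the factor $\kappa$.

\begin{lemma}\label{lem:cut}
Every $\kappa$-lossless network satisfies
$\frac M2\log(1+P/\kappa^2)\le\overline C\le\frac M2\log(1+\kappa^2P)$.
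\end{lemma}
\begin{IEEEproof}
The upper bound comes from the cut $\{S\}$. For the lower bound use independent $\N(0,P)$ inputs. Suppose $\Omega$ contains $a_l$ antennas of layer $l$, so that $a_0=M$ and $a_L=0$. Its value is $\sum_l\frac12\log\det(I+PB_lB_l^{\mathsf T})$, where $B_l$ is the $(M-a_l)\times a_{l-1}$ submatrix of $H_l$ that crosses the cut. The vectors supported on these $a_{l-1}$ columns and annihilated by the $a_l$ deleted rows form a space of dimension at least $a_{l-1}-a_l$. On this space $\|B_lv\|=\|H_lv\|\ge\|v\|/\kappa$. So the matrices $B_l$ together have at least $\sum_l(a_{l-1}-a_l)=M$ singular values of size at least $1/\kappa$.
\end{IEEEproof}

\subsection{The Crosstalk and Butterfly Networks}

\begin{definition}\label{def:cross}
Let $K\ge1$, $L\ge2$ and $0<\lambda\le1/L$. The \emph{crosstalk network} has depth $L$, width $M=K+L$, and
\[
Y_i^l=\begin{cases}
X_i^l+\lambda^{2i}X^l_{K+l}+Z_i^l,& 1\le i\le K,\\
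X_i^l+Z_i^l,& K<i\le M.
\end{cases}
\]
The first $K$ lines are the victims and the other $L$ are the aggressors.
\end{definition}

Here $\|H_l-I\|\le\lambda^2/\sqrt{1-\lambda^4}$, so the network is $e^{2\lambda^2}$-lossless.

Suppose $\lambda=2^{-k}$ and $P=4^b$, with integers $k$ and $b\ge k(2K+2)$. In the deterministic model the direct links carry $b$ bits and the cross links into victim $i$ carry $b-2ki$ bits. The binary matrix of each hop is triangular with unit diagonal. Thus the deterministic network has $Mb$ linearly independent one-bit paths, and its capacity is $\frac M2\log_2P$ bits.

\begin{definition}\label{def:fly}
Let $d\ge2$, and let $F$ be a $d\times d$ orthogonal matrix with entries $\pm1/\sqrt d$. The \emph{butterfly network} of depth $L$ has $M=d^L$ antennas in each layer, indexed by $u\in[d]^L$. The entry $H_l(v,u)$ equals $F(v_l,u_l)$ if $u$ and $v$ agree outside digit $l$, and is zero otherwise.
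\end{definition}

Such an $F$ exists whenever $d$ is a power of two. Each hop consists of $M/d$ disjoint copies of $F$, which we call mixers. The network is lossless, and each link has SNR $P/d$.

\subsection{Forwarding With One Decoding Layer}

\begin{lemma}\label{lem:af}
Let $m=\lceil L/2\rceil$. Every $\kappa$-lossless network satisfies
\[
\frac CM\ \ge\ \frac12\log\frac{1+P}{m}-2m\log\kappa .
\]
\end{lemma}
\begin{IEEEproof}
Split the message into $M$ independent parts. Antenna $i$ of layer $m$ decodes part $i$ and, if $m<L$, encodes it again. Every other relay multiplies its observation by $a=\kappa^{-1}(1+1/P)^{-1/2}$. Since $a^2(\kappa^2P+1)\le P$, an input covariance bounded by $PI$ stays bounded by $PI$.

This divides the network into at most two segments. Number the hops of a segment $1,\dots,k$, where $k\le m$. On input $X$ its output is
\[
a^{k-1}H_k\cdots H_1X+\sum_{j=1}^ka^{k-j}H_k\cdots H_{j+1}Z^j .
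\]
Let $c$ be the vector of code symbols of the $M$ parts. They are independent, with mean zero and power $P$. In the first segment $S$ sends $X=\kappa^{-k}(H_k\cdots H_1)^{-1}c$, and each receiver rescales its own observation. In the second segment $X=c$, and $D$ inverts $a^{k-1}H_k\cdots H_1$. In both cases the result is $c$ plus Gaussian noise, with variance in each entry at most
\[
\kappa^{4m}\sum_{j=1}^m(1+1/P)^{j-1}=\kappa^{4m}P\big((1+1/P)^m-1\big).
\]
Point-to-point Gaussian codes therefore give each part any rate below
$-\frac12\log\big(1-(1+1/P)^{-m}\big)-2m\log\kappa$. An arbitrarily small reduction in power absorbs the effect of decoding errors on the power constraints. Finally, $1-(1+1/P)^{-m}\le m/(1+P)$ by Bernoulli's inequality.
\end{IEEEproof}

\section{Capacity Analysis}\label{sec:ana}

\subsection{Capacity of the Crosstalk Network}

\begin{theorem}\label{thm:cross}
Consider the crosstalk network with $P\ge\lambda^{-4K-4}$, and put
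\[
C_0=\frac M2\log P-\frac K2\log\frac L2 .
\]
Then $C\le C_0+5ML\lambda^2$. If $L$ is even, then also $C\ge C_0-M\lambda^2$.
\end{theorem}

The main step is a bound for one line with additive interference. The interference may have any joint law with the input, and the receiver is told its value.

\begin{lemma}\label{lem:line}
Let $x,s_1,\dots,s_L\in\R^n$ and $G$ be jointly distributed, and write $s=(s_1,\dots,s_L)$. Let $Z_1,\dots,Z_L$ be independent $\N(0,\nu I_n)$ vectors, independent of $(x,s,G)$. For measurable maps $f_l$ define
\[
X_1=x,\qquad Y_l=X_l+s_l+Z_l,\qquad X_{l+1}=f_l(Y_l),\qquad V=Y_L .
\]
Assume that $\E\|s\|^2<\infty$, that $h(s|x,G)>-\infty$, and that $\E\|Y_l\|^2\le nP'$ for all $l$. Put
\[
\Delta=\frac1n\Big(\sum_{l=1}^Lh(s_l+Z_l|G)-h(s|G)\Big).
\]
Then $\Delta\ge0$ and
\[
r:=\frac1nI(x;V|s,G)\ \le\ \frac12\log\frac{2P'(1+\Delta)}{\nu L}.
\]
\end{lemma}
\begin{IEEEproof}
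Write $T_l=X_l+s_l$, $s_{>l}=(s_{l+1},\dots,s_L)$ and $Q_l=(s_{>l},G)$. The assumptions make all differential entropies below finite. Let
\[
n\delta_l=h(s_l+Z_l|G)-h(s_l|Q_l).
\]
Then $\delta_l\ge0$, and $\sum_l\delta_l=\Delta$ by the chain rule. Define
\begin{align*}
nA_l&=I(Y_l;s_{>l}|G), & nA_l'&=I(Y_l;s_{>l},Z_l|G),\\
nB_l&=I(T_l;V|Q_l), & nB_l'&=I(Y_l;V|Q_l),
\end{align*}
where $B_L'=\infty$. Let $\alpha_l,\alpha_l',\beta_l,\beta_l'\in[0,1]$ be $e^{-2A_l},e^{-2A_l'},e^{-2B_l},e^{-2B_l'}$. Since $V$ is a function of $Y_l$, $s_{>l}$ and later noises, $T_l\to Y_l\to V$ is a Markov chain given $Q_l$. Hence $\beta_l'\le\beta_l$. Clearly also $\alpha_l'\le\alpha_l$.

We first consider one hop. We have $nA_l=h(Y_l|G)-h(Y_l|Q_l)$ and $nA_l'=h(Y_l|G)-h(T_l|Q_l)$. Apply Lemma \ref{lem:epi} and divide by $e^{\frac2nh(Y_l|G)}\le2\pi eP'$. This gives
\begin{equation}\label{eq:hop}
\frac\nu{P'}\ \le\ \alpha_l\beta_l-\alpha_l'\beta_l'
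=\beta_l(\alpha_l-\alpha_l')+\alpha_l'(\beta_l-\beta_l').
\end{equation}
For $l=L$ this follows directly from $h(Y_L|Q_L)-I(T_L;Y_L|Q_L)=h(Z_L)$.

Next we compare consecutive hops. Given $Q_{l+1}$, the output $V$ depends on $(Y_l,s_{l+1})$ only through $T_{l+1}$. So
\[
nB_l'\le I(Y_l,s_{l+1};V|Q_{l+1})\le nB_{l+1},
\]
and in the same way $r\le B_1$. Thus $e^{-2r}\ge\beta_1\ge\beta_1'\ge\beta_2\ge\cdots$, which yields
\begin{equation}\label{eq:beta}
\beta_l\le e^{-2r},\qquad \sum_l(\beta_l-\beta_l')\le e^{-2r}.
\end{equation}
For $l\ge2$, the independence of $Z_l$ from $(X_l,s,G)$ gives
\begin{align*}
nA_l'&\le I(X_l,\,s_l+Z_l\,;\,s_{>l},Z_l\mid G)\\
&=I(X_l;s_{>l}|G)+h(s_l+Z_l|X_l,G)-h(s_l|X_l,Q_l)\\
&\le I(X_l;s_{>l}|G)+I(X_l;s_l|Q_l)+n\delta_l\\
&=I(X_l;s_{>l-1}|G)+n\delta_l\ \le\ n(A_{l-1}+\delta_l).
\end{align*}
Hence $\alpha_l'\ge\alpha_{l-1}e^{-2\delta_l}\ge\alpha_{l-1}-2\delta_l$, and
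\begin{equation}\label{eq:alpha}
\sum_l(\alpha_l-\alpha_l')\le1+2\Delta .
\end{equation}
Summing (\ref{eq:hop}) over $l$ and using (\ref{eq:beta}) and (\ref{eq:alpha}), we obtain $L\nu/P'\le e^{-2r}(2+2\Delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cross}]
We begin with the converse. Fix a code. Let $U_l=X^l_{K+l}$ be the word that interferes at hop $l$, and let $\tilde U_l=Y^l_{K+l}$ be its observation on its own line. Collect these in $U,\tilde U\in\R^{nL}$. Put $V_i=Y_i^L$ for $i\le K$, and $W_*=(W,U)$.

The final outputs of the aggressor lines are obtained from $\tilde U$ by using noises that affect nothing else. Given $W_*$, the variables $\tilde U,V_1,\dots,V_K$ are independent. Therefore
\begin{equation}\label{eq:split}
I(W;Y^L)\le I(W_*;\tilde U,V_1,\dots,V_K)\le I(U;\tilde U)+\sum_{i=1}^KI(W_*;V_i|\tilde U).
\end{equation}
Let $n\eta(t)$ be the differential entropy of $U$ plus independent $\N(0,tI_{nL})$ noise. The function $\eta$ is nondecreasing. Set $t_i=\lambda^{-4i-2}$ for $0\le i\le K$.

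\begin{claim}\label{cl:victim}
For every victim $i$,
\[
\frac1nI(W_*;V_i|\tilde U)\le\frac12\log\frac{2P}L+\eta(t_i)-\eta(t_{i-1})+5L\lambda^2 .
\]
\end{claim}
\begin{IEEEproof}
Let $g=\lambda^{2i}$ and $\nu=1-\lambda^2$. Split each noise of this line as $Z_i^l=Z_l'+Z_l$, with independent Gaussian parts of variances $\lambda^2$ and $\nu$. Put
\[
x=X_i^1,\qquad s_l=gU_l+Z_l',\qquad G=s+N,
\]
where $N=(N_1,\dots,N_L)$ is new independent Gaussian noise of variance $\lambda^{-2}-\lambda^2$. The line now has the form required in Lemma \ref{lem:line}, with $V=V_i$. Indeed, $U$ does not depend on any victim's noise, and $h(s|x,G)\ge h(Z'|Z'+N)>-\infty$. We may take $P'=Pe^{2\lambda^2}$, since $g\le\lambda^2$ and $1/P\le\lambda^8$ imply $(1+g)^2P+1\le Pe^{2\lambda^2}$.

By the chain rule,
\begin{equation}\label{eq:two}
I(W_*;V_i|\tilde U)\le I(s;V_i|\tilde U)+I(W_*,\tilde U;V_i|s).
\end{equation}
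For the first term, $V_i$ is a function of $W_*$ and $Z_i^1,\dots,Z_i^L$. Given these and $\tilde U$, the vector $s$ is Gaussian with covariance $\lambda^2\nu I$. Also $s-g\tilde U$ is Gaussian with covariance $(\lambda^2+g^2)I$. Since $\lambda\le1/2$,
\begin{equation}\label{eq:first}
\frac1nI(s;V_i|\tilde U)\le\frac L2\log\frac{\lambda^2+g^2}{\lambda^2\nu}
\le\frac L2\log\frac{1+\lambda^2}{1-\lambda^2}\le2L\lambda^2 .
\end{equation}

For the second term, $V_i$ is a function of $(x,s,Z_1,\dots,Z_L)$, and these noises are independent of $(W_*,\tilde U,s,N)$. So the term equals $I(x;V_i|s)=I(x;V_i|s,G)$. By Lemma \ref{lem:line} and $1/\nu\le e^{2\lambda^2}$,
\begin{equation}\label{eq:second}
\frac1nI(x;V_i|s,G)\le\frac12\log\frac{2P}L+2\lambda^2+\Delta .
\end{equation}
To bound $\Delta$, use $h(s_l+Z_l|G)\le h(Z_l-N_l)$ and $h(s|G)=h(s)+h(N)-h(G)$. The vectors $s/g$ and $G/g$ equal $U$ plus independent Gaussian noise of variance $t_{i-1}$ and $t_i$ respectively. Hence
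\[
\Delta\le\frac{h(G)-h(s)}n+\frac L2\log\Big(1+\frac{\nu}{\lambda^{-2}-\lambda^2}\Big)
\le\eta(t_i)-\eta(t_{i-1})+\frac{L\lambda^2}2 .
\]
Together with (\ref{eq:two})--(\ref{eq:second}), this proves the claim.
\end{IEEEproof}

Since $t_0\ge1$, we have $\frac1nI(U;\tilde U)\le\eta(t_0)-\frac L2\log(2\pi e)$. Insert this bound and Claim \ref{cl:victim} in (\ref{eq:split}). The values of $\eta$ telescope, leaving
\[
\eta(t_K)-\frac L2\log(2\pi e)\le\frac L2\log(P+t_K)\le\frac L2\log P+\frac{L\lambda^2}2,
\]
where we used $t_K\le\lambda^2P$. It follows that
\[
\frac1nI(W;Y^L)\le\frac L2\log P+\frac K2\log\frac{2P}L+5KL\lambda^2+\frac{L\lambda^2}2\le C_0+5ML\lambda^2 .
\]

For achievability let $L=2m$. Give each line an independent part of the message and a codebook of mean zero. Each aggressor line decodes at every hop and carries any rate below $\frac12\log(1+P)$. With probability tending to one, the words $U_l$ are then known to $S$ in advance and to $D$ after decoding.

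Victim $i$ uses a codeword $c$ of power $P_0=P(1-L\lambda^4)$. The source sends $c-\lambda^{2i}\sum_{l\le m}U_l$. All relays on this line forward with gain one, except the relay in layer $m$. That relay observes $c$ plus noise of variance $m$, decodes, and sends $c$ again. The destination subtracts $\lambda^{2i}\sum_{l>m}U_l$ and also obtains $c$ plus noise of variance $m$. In the absence of decoding errors, every transmitted power on this line is at most $P_0+m\lambda^4P+m<P$. The strict inequality absorbs the vanishing effect of errors. So each victim carries any rate below
\[
\frac12\log\Big(1+\frac{P_0}m\Big)\ge\frac12\log\frac{2P}L-\lambda^2 .
\]
Adding the rates gives $C\ge C_0-M\lambda^2$.
\end{IEEEproof}

In particular, take $\lambda=2^{-k}$ and $P=4^b$ as after Definition \ref{def:cross}, with $K$ and even $L$ fixed. As $k\to\infty$, the Gaussian capacity in bits equals the number of linearly independent paths in the deterministic network minus $\frac K2\log_2\frac L2$, up to an error tending to zero.

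\subsection{The Price of Depth}

\begin{theorem}\label{thm:gap}
For every $L\ge2$,
\[
\frac12\log\frac L2\ \le\ \Gamma(L)\ \le\ \frac12\log\Big\lceil\frac L2\Big\rceil .
\]
In particular, $\Gamma(L)=\frac12\log(L/2)$ for every even $L$.
\end{theorem}
\begin{IEEEproof}
Let $m=\lceil L/2\rceil$. By Lemmas \ref{lem:cut} and \ref{lem:af}, every $\kappa$-lossless network satisfies
\[
\frac{\overline C-C}M\le\frac12\log m+(2m+1)\log\kappa .
\]
This gives the upper bound. The crosstalk network with $P=\lambda^{-4K-4}$ is $e^{2\lambda^2}$-lossless. By Lemma \ref{lem:cut} and Theorem \ref{thm:cross}, it satisfies
\[
\frac{\overline C-C}M\ge\frac{K}{2(K+L)}\log\frac L2-(5L+2)\lambda^2 .
\]
Let $\lambda\to0$ and $K\to\infty$.
\end{IEEEproof}

\subsection{Lossless Networks at Every SNR}

\begin{theorem}\label{thm:fly}
Let $P>0$ and $L\ge1$.
\begin{enumerate}
\item Every lossless network has $C/M\ge\frac12\log\big(1+\frac P{eL}\big)$.
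\item With $\mu=\min\{L,d\}$, the butterfly network satisfies
\[
\frac12\log\Big(1+\frac P{e\mu}\Big)\le\frac CM\le\frac12\log\Big(1+\frac{52P}\mu\Big).
\]
\item For fixed $d$ and $P$, the butterfly networks satisfy
\[
\frac12\log\frac{1+P}d\le\liminf_{L\to\infty}\frac CM\le\limsup_{L\to\infty}\frac CM\le\frac12\log\Big(1+\frac Pd\Big).
\]
\end{enumerate}
\end{theorem}

Taking $d\ge L$ in part 2 shows that part 1 is optimal up to a constant factor in SNR. The two bounds in part 3 meet as $P\to\infty$. Thus in a deep butterfly a path carries at most what one link carries, and the power gain $d$ counted by the cut-set bound is lost.

For the converse, fix a code for the butterfly and put $V=Y^L$. Let
\[
\rho(m)=\frac1{nM}I(X^{L-m+1};V),\qquad 1\le m\le L,
\]
be the information per path that crosses the last $m$ hops. The last hop alone gives $\rho(m)\le\frac12\log(1+P)$.

\begin{lemma}\label{lem:window}
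For $1\le w<m\le L$ and $0<\tau<1$,
\[
\rho(m)\le\frac{1-\tau}2\log\Big(1+\frac P\tau\Big(\frac1d+\frac4{w+1}\Big)\Big)+\tau\,\rho(m-w).
\]
\end{lemma}
\begin{IEEEproof}
Let $l_0=L-m$. For $1\le j\le w$, call hop $l_0+j$ \emph{stage $j$}, and write $u[j]$ for digit $l_0+j$ of an index $u$. Define
\[
J_j=\{1,\dots,\lceil 2d/(j+1)\rceil\},\qquad \theta_j=|J_j|/d,
\]
and, for $0\le j\le w$,
\[
R_j=\{u\in[d]^L:\ u[k]\notin J_k\text{ for all }j<k\le w\}.
\]
Since $J_1=[d]$, we have $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_w=[d]^L$. At stage $j$, \emph{mark} the transmitters with index in $R_j\setminus R_{j-1}$. Exactly $M$ transmitters are marked in all. Let $\Xi$ be the collection of their words. Let $Z_j$ collect the noises at the stage $j$ receivers with index in $R_j$, and put $Z=(Z_1,\dots,Z_w)$.

Membership in $R_j$ does not depend on $u[j]$. So a stage $j$ receiver in $R_j$ hears exactly $|J_j|$ marked transmitters, and its other transmitters have indices in $R_{j-1}$. By induction on $j$, the pair $(\Xi,Z)$ determines the observations of all these receivers, and hence determines $X^{l_0+w+1}$.

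A transmitter marked at stage $j$ has $u[j]\in J_j$. Every receiver upstream of it at a stage $k<j$ has the same digit $u[j]$, and so lies outside $R_k$. Therefore $Z$ is independent of $(X^{l_0+1},\Xi)$. Data processing now gives
\begin{equation}\label{eq:dp}
nM\rho(m)\le I(\Xi;V),\qquad I(\Xi,Z;V)\le nM\rho(m-w).
\end{equation}

Let $\tilde\Xi=\Xi+N$, where $N$ is independent of everything else and has independent Gaussian entries, of variance $\tau/\theta_j$ at stage $j$. Put $\pi_j=|R_j\setminus R_{j-1}|/M$. Then
\[
\sum_{k\le j}\pi_k=\prod_{k=j+1}^w(1-\theta_k)\le\prod_{k=j+1}^w\frac{k-1}{k+1}=\sum_{k\le j}\frac{2k}{w(w+1)},
\]
with equality at $j=w$. We have $\theta_j\le\frac1d+\frac2{j+1}$, and $\frac2{j+1}$ is decreasing. Summation by parts gives
\[
\sum_j\pi_j\theta_j\le\frac1d+\sum_{j=1}^w\frac{2j}{w(w+1)}\cdot\frac2{j+1}\le\frac1d+\frac4{w+1}.
\]
By the power constraints and concavity,
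\begin{equation}\label{eq:genie}
\frac{I(\Xi;\tilde\Xi)}{nM}\le\sum_j\frac{\pi_j}2\log\Big(1+\frac{P\theta_j}\tau\Big)
\le\frac12\log\Big(1+\frac P\tau\Big(\frac1d+\frac4{w+1}\Big)\Big).
\end{equation}

Let $p(v|\xi,z)$ be the density of $V$ when the network is run from arbitrary values $\xi,z$ of $\Xi,Z$. It is positive and bounded, because at least one noisy hop follows stage $w$. Let $Z'$ have the shape of $Z$, with new independent $\N(0,1-\tau)$ entries. Define the conditional densities
\[
p(v|\xi)=\E\,p(v|\xi,Z),\qquad q(v|\tilde\xi)=\E\,p(v|\tilde\xi,Z').
\]

\begin{claim}\label{cl:rhc}
For all $v$ and $\xi$,
\[
\E_N\log q(v|\xi+N)\ge\frac1{1-\tau}\log\E\big[p(v|\xi,Z)^{1-\tau}\big].
\]
\end{claim}
\begin{IEEEproof}
Adding $N$ to the marked words has the same effect as adding a Gaussian vector $\bar N_j$ to $z_j$ at each stage $j$. The vectors $\bar N_1,\dots,\bar N_w$ are independent. Each entry of $\bar N_j$ has variance $|J_j|\cdot\frac1d\cdot\frac\tau{\theta_j}=\tau$, but entries in the same mixer may be correlated.

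Put $\psi_w(z_1,\dots,z_w)=p(v|\xi,z)$ and define recursively
\[
\psi_{j-1}(z_{<j})=\Big(\E\big[\psi_j(z_{<j},Z_j)^{1-\tau}\big]\Big)^{1/(1-\tau)} .
\]
Fix $j$ and $z_{<j}$. Divide the indices into classes according to their first $l_0+j$ digits. No hop after stage $j$ joins two classes. Hence $\psi_w$ is a product over the classes, in which each factor involves only the entries of $z_j,\dots,z_w$ in its class. Integrating out the later noises preserves this form, so $\psi_j(z_{<j},\cdot)$ is also a product over the classes.

The stage $j$ receivers in one class belong to different mixers. So the entries of $\bar N_j$ within a class are independent. Apply Lemma \ref{lem:borell} to each factor and add the results. This needs no independence between classes, and gives
\begin{equation}\label{eq:stage}
\E_{\bar N_j}\log\E_{Z_j'}\psi_j(z_{<j},\bar N_j+Z_j')\ge\log\psi_{j-1}(z_{<j}).
\end{equation}
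Now let
\[
\Lambda_j=\E_N\log\E_{Z'}\psi_j(\bar N_1+Z_1',\dots,\bar N_j+Z_j').
\]
The functional $f\mapsto\log\E_{Z'_{<j}}e^f$ is convex. Jensen's inequality for the expectation over $\bar N_j$, followed by (\ref{eq:stage}), gives $\Lambda_j\ge\Lambda_{j-1}$. The two sides of the claim are $\Lambda_w$ and $\Lambda_0$.
\end{IEEEproof}

Given $V=v$ and $\Xi=\xi$, the law of $Z$ has density $\ell(z)=p(v|\xi,z)/p(v|\xi)$ with respect to its unconditional law. By Jensen's inequality,
\[
\log\E\big[\ell(Z)^{1-\tau}\big]=\log\E\big[\ell(Z)^{-\tau}\,\big|\,v,\xi\big]\ge-\tau\,\E\big[\log\ell(Z)\,\big|\,v,\xi\big].
\]
Insert this in Claim \ref{cl:rhc} and average over $(\Xi,V)$, which is independent of $N$. We obtain
\[
I(\Xi;V|\tilde\Xi)\le\E\log\frac{p(V|\Xi)}{q(V|\tilde\Xi)}\le\frac\tau{1-\tau}I(Z;V|\Xi),
\]
where the first inequality is the nonnegativity of relative entropy. Since $I(\Xi;V)\le I(\Xi;\tilde\Xi)+I(\Xi;V|\tilde\Xi)$ and $I(Z;V|\Xi)=I(\Xi,Z;V)-I(\Xi;V)$, rearranging gives
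\[
I(\Xi;V)\le(1-\tau)I(\Xi;\tilde\Xi)+\tau I(\Xi,Z;V).
\]
The lemma follows from (\ref{eq:dp}) and (\ref{eq:genie}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fly}]
We first prove the lower bounds. Lemma \ref{lem:af} gives $C/M\ge\frac12\log\frac{1+P}L$ for every lossless network. In the butterfly we can instead use Lemma \ref{lem:cf} at every hop, with each relay sending on the sum that it decoded. The matrix $\sqrt dF$ has determinant $\pm d^{d/2}$, so it is invertible modulo every prime larger than $d$. Hence the messages in each layer remain independent and uniform, and $D$ recovers the original ones. This gives $C/M\ge\frac12\log\frac{1+P}d$ at every depth.

Let $y=P/L$ in part 1 and $y=P/\mu$ in part 2. Run the corresponding scheme for a fraction $\gamma$ of the time, at power $P/\gamma$. The rate per path is at least $\frac\gamma2\log(y/\gamma)$. Choose $\gamma=\min\{1,y/e\}$. The rate is then at least $y/(2e)$ if $y\le e$, and at least $\frac12\log y$ otherwise. In both cases it is at least $\frac12\log(1+y/e)$.

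For the upper bounds, note that $I(W;Y^L)\le nM\rho(L)$. We show by induction that
\[
\rho(m)\le\frac12\log\Big(1+\frac{4P}d+\frac{48P}m\Big).
\]
This holds for $m=1$. For $m\ge2$ use Lemma \ref{lem:window} with $\tau=1/4$ and $w=\lfloor m/2\rfloor$. Both $w+1$ and $m-w$ are at least $m/2$. By the induction hypothesis and concavity of the logarithm,
\[
\rho(m)\le\frac12\log\Big(1+\frac34\Big(\frac{4P}d+\frac{32P}m\Big)+\frac14\Big(\frac{4P}d+\frac{96P}m\Big)\Big),
\]
which is the required bound. Taking $m=L$ completes part 2.

For part 3, fix $w$ and $\tau$ and apply Lemma \ref{lem:window} repeatedly. This gives
\[
\frac CM\le\frac12\log\Big(1+\frac P\tau\Big(\frac1d+\frac4{w+1}\Big)\Big)+\frac{\tau^{\lfloor(L-1)/w\rfloor}}2\log(1+P).
\]
Let $L\to\infty$, then $w\to\infty$, and then $\tau\to1$.
\end{IEEEproof}

\section{Conclusions}\label{sec:con}

Linearly independent paths have a value independent of their length in the deterministic model, but not in the Gaussian model. For nearly lossless networks of even depth $L$, the worst-case loss is exactly $\frac12\log(L/2)$ per path, and forwarding with one decoding layer gives the best possible guarantee. For lossless networks of unrestricted width, we determined the worst case at every SNR up to a constant factor in SNR. Both converses hold for arbitrary relay functions and block lengths.

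Three questions remain. For odd $L$ our bounds on $\Gamma(L)$ differ by $\frac12\log(1+1/L)$. The exact constant is proved in the limit $\kappa\downarrow1$, while for $\kappa=1$ we know the worst-case gap per path only up to an additive constant. Finally, the crosstalk network needs $M>L$ and the butterfly needs $M=d^L$, so the worst case for networks much deeper than they are wide is not determined here.

\end{document}
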